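\documentclass[10pt,letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Xt}{\bar{\mathbf{X}}_r}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\bm{x}}
\newcommand{\e}{\bm{e}}
\newcommand{\res}{\bm{\xi}}
\newcommand{\ah}{\hat{\bm{a}}}

\begin{document}
\title{A Short Proof of the Error Bound for\\ Sketched Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large datasets make it expensive to express every datum in terms of all the others, as leading subspace clustering (SC) methods do. The Sketch-SC scheme of Traganitis and Giannakis uses a randomly compressed dictionary instead, and their main theorem bounds the resulting representation error with high probability. This paper proves that bound in one line, by comparing the minimizer with the zero vector. The proof uses no random matrix theory and applies to every sketching matrix. The theorem is printed twice in the original, with different constants. The version accompanying the original proof is established in full. The other is established whenever its right-hand side is at least one, and shown to be false in general otherwise. Since the one-line proof also shows that the bound says nothing about the sketch, a second short argument supplies a bound that does improve with the spectral decay of the data.
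\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{C}{ollections} of images and videos are often too large to label by hand, and too large for algorithms that compare all pairs of data. Many of them lie close to a union of low-dimensional subspaces. Subspace clustering (SC) groups such data by subspace~\cite{vidal}. Its most accurate solvers represent each of the $N$ data as a combination of the data themselves, which takes $N^2$ unknowns.

Traganitis and Giannakis~\cite{TG} lowered this count to $nN$, by using as dictionary $n\ll N$ random combinations of the data. Their main guarantee~\cite[Thm.~1]{TG} bounds the representation error of the least-squares variant, Sketch-LSR. Its proof combines a singular value decomposition (SVD), a pseudoinverse, and two probabilistic estimates.

The aim here is a proof that needs none of these. The zero coefficient vector pays no penalty and has error one, so the minimizer has error at most one. The bound to be proved exceeds one. This is the entire argument, and it gives the theorem with probability one and with no condition on $n$.

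Two further results complete the picture. First, the theorem carries the constant $1/\sqrt{1-\varepsilon}$ where it is proved in~\cite{TG}, but $1/\sqrt{1+\varepsilon}$ where it is announced. A counterexample shows that the announced form cannot hold without restriction. Second, the theorem was meant to show that nearly low-rank data can be compressed with little loss. That conclusion is correct, and is derived here from the optimality condition of Sketch-LSR. Neither result is needed for the one-line proof.

Section~\ref{sec:prelim} recalls the SC model and related work, and Section~\ref{sec:sketch} describes the sketched scheme and the bound in question. Results are stated in Section~\ref{sec:perf}, and Section~\ref{sec:concl} concludes. All proofs can be found in Appendix~\ref{app:proofs}.

\noindent\textbf{Notation:} Vectors and matrices are set in lowercase and uppercase boldface, and $\e_i$ is the $i$th canonical vector. The Euclidean and spectral norms are both written $\|\cdot\|_2$, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. A matrix $\X$ of rank $\rho$ has singular values $\sigma_1\ge\dots\ge\sigma_\rho>\sigma_{\rho+1}:=0$. Its SVD truncated to $r$ terms is $\X_r=\mathbf{U}_r\mathbf{\Sigma}_r\V_r^\top$, and $\Xt:=\X-\X_r$. Throughout, $\varepsilon,\delta\in(0,1)$ and $\lambda>0$, and ``w.p.'' abbreviates ``with probability.'' References to~\cite{TG} are to its arXiv version.

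\section{Preliminaries}\label{sec:prelim}
\subsection{SC problem statement}
Let the columns of the $D\times N$ matrix $\X=[\x_1,\dots,\x_N]$ have unit norm, and lie in a union of unknown subspaces of $\mathbb{R}^D$. SC asks which columns share a subspace. Least-squares regression (LSR)~\cite{LSR} seeks $\mathbf{Z}$ of small Frobenius norm with $\X=\X\mathbf{Z}$, exactly or approximately, and clusters the data using $\mathbf{Z}$. Sparse SC (SSC)~\cite{SSC} and low-rank representation (LRR)~\cite{LRR} use the $\ell_1$ and nuclear norms instead. Of this model, the upper bounds below need only the normalization.

\subsection{Prior work}
The only earlier proof of~\cite[Thm.~1]{TG} known to us is the original one, which adapts the analysis of sketched kernel regression by Yang, Pilanci and Wainwright~\cite{YPW}. It splits the cost along $\X=\X_r+\Xt$, and builds by pseudoinversion a trial vector that fits the leading part exactly. The remaining terms are estimated through a subspace embedding result of Sarl\'os~\cite{sarlos} and the Johnson-Lindenstrauss (JL) property. The last step carries these separate estimates over to the minimizer, although optimality compares only the total costs. The proof given here does not need that step.

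Comparing a regularized minimizer with zero is a textbook device; see~\cite[Ch.~5]{SC08}, or~\cite{LS} for a recent use in sketched ridge regression. Our contribution is to observe that it settles the theorem, and to identify what is true of the theorem's second printed form.

Bounds in terms of the spectral tail, such as Thm.~\ref{thm:tail} below, are well known without regularization. They appear in randomized low-rank approximation~\cite{sarlos,HMT} and in compressed least squares~\cite{slawski}, with sharper factors under other assumptions on the sketch. Our two conditions on the sketch, one for the leading subspace and one for the tail, come from~\cite{YPW,TG}. Working with the residual, which is the dual variable of ridge regression, follows the viewpoint of dual random projection~\cite{DRP,WLMKS}.

\section{Sketched Subspace Clustering}\label{sec:sketch}
Given an $N\times n$ matrix $\R$, Sketch-SC forms the dictionary $\B:=\X\R$. For a column $\x$ of $\X$, it computes
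\begin{equation}\label{eq:obj}
\ah\in\arg\min_{\bm{a}\in\mathbb{R}^n}\; h(\bm{a})+\frac{\lambda}{2}\|\x-\B\bm{a}\|_2^2
\end{equation}
where $h(\bm{a})=\frac12\|\bm{a}\|_2^2$ for \emph{Sketch-LSR}, and $h(\bm{a})=\|\bm{a}\|_1$ for \emph{Sketch-SSC}. \emph{Sketch-LRR} treats all columns jointly, and returns a minimizer $\hat{\mathbf{A}}$ of $\|\mathbf{A}\|_*+\frac{\lambda}{2}\|\X-\B\mathbf{A}\|_F^2$. In~\cite{TG}, $\R$ is a JL transform (JLT).

\begin{definition}[cf.~\cite{woodruff,TG}]\label{def:jlt}
A random $N\times n$ matrix $\R$ is a JLT$(\varepsilon,\delta,d)$ if, for each fixed set of at most $d$ vectors in $\mathbb{R}^N$, w.p.\ at least $1-\delta$ all of its members $\bm{v}$ satisfy
\[
(1-\varepsilon)\|\bm{v}\|_2^2\le\|\R^\top\bm{v}\|_2^2\le(1+\varepsilon)\|\bm{v}\|_2^2 .
\]
\end{definition}
\noindent The sketches of~\cite[Def.~1]{TG} have this property for all $\varepsilon,\delta,d$ once $n=\Omega(\varepsilon^{-2}f(\delta)\log d)$, for some function $f$. Rescaled Gaussian and random sign matrices are examples.

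As in~\cite{TG}, let $\bm{g}^*(\x):=\X\bm{z}^*=\x$ be the exact representation of a noise-free datum, and $\hat{\bm{g}}(\x):=\X\R\ah$ the sketched one. Their difference is the residual $\res:=\x-\B\ah$. For $1\le r<\rho:=\operatorname{rank}(\X)$, set
\[
\kappa:=1+\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\,\sqrt{\rho-r}\;\sigma_{r+1}^2\;\ge\;1 .
\]
Theorem~1 of~\cite{TG} takes $\R$ to be a JLT$(\varepsilon,\delta,D)$ with $n$ of order $r\varepsilon^{-2}\log(r/\varepsilon)f(\delta)$. It asserts that Sketch-LSR satisfies, w.p.\ at least $1-2\delta$,
\begin{equation}\label{eq:A}
\|\bm{g}^*(\x)-\hat{\bm{g}}(\x)\|_2\le\lambda\kappa+\frac{1}{\sqrt{1-\varepsilon}} .
\end{equation}
This is the statement in~\cite[App.~A]{TG}, and its constant is the one derived in the proof there. The statement in~\cite[Sec.~IV]{TG} reads instead
\begin{equation}\label{eq:M}
\|\bm{g}^*(\x)-\hat{\bm{g}}(\x)\|_2\le\lambda\kappa+\frac{1}{\sqrt{1+\varepsilon}} .
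\end{equation}

\section{Performance Analysis}\label{sec:perf}
The first result contains~\cite[Thm.~1]{TG}, with all assumptions on the sketch removed.

\begin{theorem}\label{thm:main}
Let $\X$ have unit-norm columns, and let $\x$ be one of them. For every $n\ge1$, every $N\times n$ matrix $\R$ and every $\lambda>0$, Sketch-LSR satisfies
\[
\|\bm{g}^*(\x)-\hat{\bm{g}}(\x)\|_2\le1 .
\]
Hence \eqref{eq:A} always holds. Moreover, \eqref{eq:M} holds whenever its right-hand side is at least one, and in particular whenever $\lambda\ge\varepsilon/2$.
\end{theorem}

The proof uses only that the penalty is nonnegative and vanishes at zero, so it covers the other two variants as well.

\begin{corollary}\label{cor:others}
In the setting of Thm.~\ref{thm:main}, Sketch-SSC satisfies $\|\bm{g}^*(\x)-\hat{\bm{g}}(\x)\|_2\le1$, and Sketch-LRR satisfies $\|\X-\X\R\hat{\mathbf{A}}\|_F\le\sqrt{N}$.
\end{corollary}

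\noindent The first inequality implies~\cite[Cor.~1]{TG}, whose right-hand side is $\lambda\kappa+\sqrt{n/(1-\varepsilon)}>1$. For $\lambda\ge1$ the second implies~\cite[Cor.~2]{TG}, whose right-hand side exceeds $\lambda\sqrt N$. No claim is made about that corollary for $\lambda<1$.

The restriction on \eqref{eq:M} in Thm.~\ref{thm:main} cannot be relaxed: there is a counterexample for every value below one that the right-hand side can take.

\begin{proposition}\label{prop:false}
Fix $\varepsilon,\delta\in(0,1)$, an integer $r\ge1$, and $\beta$ with $1/\sqrt{1+\varepsilon}<\beta<1$. There exist $D>r$ and $\lambda>0$ and, for every $N\ge D$, a noise-free $D\times N$ matrix $\X$ with unit-norm columns, such that the right-hand side of \eqref{eq:M} equals $\beta$ and the following holds. For one fixed column $\x$ and any JLT$(\varepsilon,\delta,D)$ matrix $\R$, Sketch-LSR has $\|\bm{g}^*(\x)-\hat{\bm{g}}(\x)\|_2>\beta$ w.p.\ at least $1-\delta$.
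\end{proposition}

\noindent For these data \eqref{eq:M} holds w.p.\ at most $\delta$, which is less than $1-2\delta$ when $\delta<1/3$. As a concrete case, the construction with $\varepsilon=1/2$, $r=1$, $D=2$ and $\lambda=0.01$ has error at least $0.985$ w.p.\ at least $1-\delta$, against a claimed bound below $0.85$. The plus sign in \eqref{eq:M} is thus best regarded as a misprint, and \eqref{eq:A} as the theorem.

\begin{remark}
Theorem~\ref{thm:main} does not depend on reading $\bm{g}^*(\x)$ as an exact representation. If it is the fit of penalized LSR, namely \eqref{eq:obj} with $\B=\X$, then Lemma~\ref{lem:res} in the appendix gives
\[
\bm{g}^*(\x)-\hat{\bm{g}}(\x)=\big[(\I+\lambda\B\B^\top)^{-1}-(\I+\lambda\X\X^\top)^{-1}\big]\x .
\]
Both inverses lie between $\mathbf{0}$ and $\I$ in the semidefinite order, so the error is again at most one.
\end{remark}

Because \eqref{eq:A} holds even for $\R=\mathbf{0}$, it cannot explain why sketching works. The next theorem does use the sketch. Let $\ell_i:=\|\V_r^\top\e_i\|_2^2$ be the leverage score of $\x_i$, so that $\ell_i\le1$ and $\sum_i\ell_i=r$.

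\begin{theorem}\label{thm:tail}
Let $1\le r\le\rho$, and let $\R$ be both a JLT$(\varepsilon,\delta,D)$ and a JLT$(\varepsilon/2,\delta,9^r)$. Then w.p.\ at least $1-2\delta$, for all $i$ and all $\lambda>0$, Sketch-LSR satisfies
\begin{align}
\|\bm{g}^*(\x_i)-\hat{\bm{g}}(\x_i)\|_2
&\le\|\Xt\e_i\|_2+\sqrt{\frac{\ell_i}{1-\varepsilon}}\left(\sqrt{1+\varepsilon}\,\|\Xt\|_F+\frac{1}{2\sqrt\lambda}\right)\label{eq:fine}\\
&\le\left(1+\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\,\sqrt{\rho-r}\right)\sigma_{r+1}+\frac{1}{2\sqrt{\lambda(1-\varepsilon)}} .\label{eq:coarse}
\end{align}
\end{theorem}

\noindent The second JLT condition needs $n$ of order $r\varepsilon^{-2}f(\delta)$, which is the sketch size of~\cite{TG} without the logarithm. Bound \eqref{eq:coarse} has the same ingredients as \eqref{eq:A}. Unlike \eqref{eq:A}, it decreases as the weight $\lambda$ on the fit grows, and for $r=\rho$ it tends to zero as $\lambda\to\infty$.

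\section{Conclusions and future work}\label{sec:concl}
The representation error bound of~\cite{TG} follows from evaluating the Sketch-LSR cost at zero, and holds for all sketches. Its variant with $1/\sqrt{1+\varepsilon}$ holds in general only where the same comparison proves it. A bound that reflects the quality of the sketch follows from the optimality condition in a few more lines. All of these results concern representation error. Guarantees on the resulting cluster assignments would require assumptions on the separation of the subspaces, and are left for future work.

\appendices
\section{Technical proofs}\label{app:proofs}
\subsection{Supporting Lemmata}
The two standard facts below serve Prop.~\ref{prop:false} and Thm.~\ref{thm:tail}. \emph{Theorem~\ref{thm:main} and Cor.~\ref{cor:others} use neither.}

\begin{lemma}\label{lem:res}
The Sketch-LSR residual satisfies $\x=(\I+\lambda\B\B^\top)\res$.
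\end{lemma}
\begin{proof}
The gradient of the cost in \eqref{eq:obj} vanishes at $\ah$, so $\ah=\lambda\B^\top\res$. Substitute this into $\x=\res+\B\ah$.
\end{proof}

\begin{lemma}\label{lem:net}
If $\R$ is a JLT$(\varepsilon/2,\delta,9^r)$, then w.p.\ at least $1-\delta$ every $\bm{w}\in\operatorname{range}(\V_r)$ satisfies $\|\R^\top\bm{w}\|_2\ge\sqrt{1-\varepsilon}\,\|\bm{w}\|_2$.
\end{lemma}
\begin{proof}
This is the usual net argument~\cite{vershynin,woodruff}. Let $\mathcal{P}$ be a maximal set of unit vectors in $\mathbb{R}^r$ with pairwise distances above $1/4$. The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so $|\mathcal{P}|\le9^r$. Put $\M:=\V_r^\top\R\R^\top\V_r-\I$. By Def.~\ref{def:jlt} applied to the vectors $\V_r\bm{p}$, w.p.\ at least $1-\delta$ we have $|\bm{p}^\top\M\bm{p}|\le\varepsilon/2$ for all $\bm{p}\in\mathcal{P}$. Choose a unit vector $\bm{y}$ with $|\bm{y}^\top\M\bm{y}|=\|\M\|_2$. By maximality, some $\bm{p}\in\mathcal{P}$ is within $1/4$ of $\bm{y}$, and then
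\[
\|\M\|_2\le|\bm{p}^\top\M\bm{p}|+|(\bm{y}-\bm{p})^\top\M(\bm{y}+\bm{p})|\le\frac{\varepsilon}{2}+\frac12\|\M\|_2 .
\]
Thus $\|\M\|_2\le\varepsilon$, which gives the claim.
\end{proof}

\subsection{Main proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cost of $\ah$ in \eqref{eq:obj} is at most that of $\bm{a}=\bm{0}$, so
\begin{equation}\label{eq:oneline}
\frac{\lambda}{2}\|\res\|_2^2\;\le\;h(\ah)+\frac{\lambda}{2}\|\x-\B\ah\|_2^2\;\le\;h(\bm{0})+\frac{\lambda}{2}\|\x\|_2^2\;=\;\frac{\lambda}{2}.
\end{equation}
Hence $\|\res\|_2\le1\le\lambda\kappa+1/\sqrt{1-\varepsilon}$, which is \eqref{eq:A}. If $\lambda\ge\varepsilon/2$, the right-hand side of \eqref{eq:M} is also at least one, because $\kappa\ge1$ and $1/\sqrt{1+\varepsilon}\ge1-\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:others}]
For Sketch-SSC, \eqref{eq:oneline} holds as written. For Sketch-LRR, comparison with $\mathbf{A}=\mathbf{0}$ gives in the same way $\|\X-\B\hat{\mathbf{A}}\|_F^2\le\|\X\|_F^2=N$.
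\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take $\X:=[\e_1,\dots,\e_D,\e_1,\dots,\e_1]$ and $\x:=\e_D$. The columns have unit norm and lie on $D$ lines. Since $\X\X^\top=\operatorname{diag}(N-D+1,1,\dots,1)$, we have $\rho=D$ and $\sigma_{r+1}=1$. Set
\[
\lambda:=\frac{\beta-1/\sqrt{1+\varepsilon}}{\kappa}
\]
so that the right-hand side of \eqref{eq:M} equals $\beta$. Here $\kappa$ does not depend on $N$, and tends to infinity with $D$. Fix $D>r$ so large that $\lambda(1+\varepsilon)<1-\beta$.

The vector $\X^\top\x$ is deterministic and has unit norm. Hence $\|\B^\top\x\|_2^2=\|\R^\top\X^\top\x\|_2^2\le1+\varepsilon$ w.p.\ at least $1-\delta$. On this event, Lemma~\ref{lem:res} and the inequality $(1+s)^{-1}\ge1-s$, applied to the eigenvalues of $\lambda\B\B^\top$, give
\[
\|\res\|_2\ge\x^\top\res=\x^\top(\I+\lambda\B\B^\top)^{-1}\x\ge1-\lambda\|\B^\top\x\|_2^2\ge1-\lambda(1+\varepsilon)>\beta .\qedhere
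\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Apply Def.~\ref{def:jlt} to the $D$ rows of $\Xt$. With probability at least $1-2\delta$, both $\|\Xt\R\|_F\le\sqrt{1+\varepsilon}\,\|\Xt\|_F$ and the conclusion of Lemma~\ref{lem:net} hold. This event involves neither $i$ nor $\lambda$, and the rest of the proof is deterministic.

Let $\res$ be the residual of $\x_i$, and write $t:=\|\res\|_2$ and $b:=\|\B^\top\res\|_2$. The vector $\bm{w}:=\X_r^\top\res$ lies in $\operatorname{range}(\V_r)$, and $\R^\top\bm{w}=\B^\top\res-(\Xt\R)^\top\res$. Therefore
\begin{equation}\label{eq:head}
\sqrt{1-\varepsilon}\,\|\bm{w}\|_2\le\|\R^\top\bm{w}\|_2\le b+\sqrt{1+\varepsilon}\,\|\Xt\|_F\,t .
\end{equation}
Next, use Lemma~\ref{lem:res}, the splitting $\x_i=\X_r\e_i+\Xt\e_i$, and $\bm{w}=\V_r\V_r^\top\bm{w}$ to obtain
\begin{equation}\label{eq:energy}
t^2+\lambda b^2=\res^\top\x_i=\bm{w}^\top\e_i+\res^\top\Xt\e_i\le\sqrt{\ell_i}\,\|\bm{w}\|_2+\|\Xt\e_i\|_2\,t .
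\end{equation}
Put $\gamma:=\sqrt{\ell_i/(1-\varepsilon)}$ and $\tau:=\|\Xt\e_i\|_2+\gamma\sqrt{1+\varepsilon}\,\|\Xt\|_F$. Inserting \eqref{eq:head} into \eqref{eq:energy} gives $t^2+\lambda b^2\le\gamma b+\tau t$, and so
\[
t(t-\tau)\le\gamma b-\lambda b^2\le\frac{\gamma^2}{4\lambda}.
\]
Either $t\le\tau$, or $(t-\tau)^2\le t(t-\tau)\le\gamma^2/(4\lambda)$. In both cases $t\le\tau+\gamma/(2\sqrt\lambda)$, which is \eqref{eq:fine}. Finally, \eqref{eq:coarse} follows from $\ell_i\le1$, $\|\Xt\e_i\|_2\le\sigma_{r+1}$ and $\|\Xt\|_F\le\sqrt{\rho-r}\,\sigma_{r+1}$.
\end{proof}

\end{document}
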